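# Giant Components and Influence: the Limits of Privacy Protection under Linear Threshold Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sensitive attribute spreads through a social network, an accurate count of its holders can disclose who they are. Rezaei, Gao and Sarwate showed this for the Independent Cascade model on two families of random graphs, and asked whether the Linear Threshold model has a similar obstruction. We answer the question for every network, with arbitrary directed weights. Sublinear error and vanishing leakage can be achieved together, for all independent choices of seeds, if and only if the triggering graph has no giant component. For symmetric weights this happens exactly when the average influence is $o(\sqrt n)$.

We then determine how privacy loss depends on influence. Suppose that no node has influence above $\sigma$. If $\varepsilon\le\log\frac{\sigma}{\sigma-1}-\frac1\sigma$, then the worst leakage of an $\varepsilon$-differentially private mechanism about a node's own decision is $\varepsilon$ times that node's influence, up to a factor between $1/e$ and $2$. For any larger $\varepsilon$ it can be unbounded. The upper bound and the threshold hold for all triggering models. As a case study, we show that the optimal noise for a count is quadratic in the influence.

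## 1 Introduction

People adopt habits and opinions from one another, so one person's record is evidence about many others. Consider a health agency that estimates the prevalence of smoking by randomized response. Differential Privacy (DP) limits what a resident's own answer reveals. It does not directly limit what is revealed by the answers of the people she influenced, or of the people who share her influencers. On which networks can the agency obtain an accurate estimate without exposing the residents? Which residents are most at risk?

Rezaei and Gao [15] studied this setting under the Linear Threshold (LT) model, and observed in experiments that influential nodes are the easiest to attack. Rezaei, Gao and Sarwate [16] gave an explanation under the Independent Cascade (IC) model. On Erdős–Rényi and Chung–Lu graphs, the edges that transmit the attribute form a giant component, and an accurate count reveals its status. They left open whether LT has a similar impossibility result, and whether adequate privacy can be achieved under modified assumptions.

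Their argument does not carry over to LT. Under undirected IC, a single seed activates its whole component. Under LT, a seed activates only the nodes downstream of it, and a giant component can exist even though every node's influence is $O(\sqrt n)$.

**Our Contribution:** We settle the LT question without any random graph assumption, and we quantify the relation between influence and privacy loss.

- In Theorem 1 we show that on every LT network the best trade-off between error and leakage lies between $\chi^4/216$ and $\sqrt\chi$. Here $\chi$ is the probability that two random nodes share a component of the triggering graph. A giant component is thus always an obstruction, and it is the only one.
- In Theorem 2 we show that a symmetric network has a giant component exactly when its average influence is $\Omega(\sqrt n)$. Uniformly random seeds then suffice for impossibility. In contrast, the impossibility results of [16] have no LT analogue on sparse Erdős–Rényi graphs, or on Chung–Lu graphs of bounded mean degree.
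- In Theorem 3 we find the exact DP budget, about $1/(2\sigma^2)$, up to which every node's privacy loss is proportional to her influence. The guarantee covers every mechanism and every output, with no bound on degrees.
- In Theorem 4 we show that noise of order $\sigma^2/\eta$ is sufficient, and in the worst case necessary, to keep every posterior within $\eta$ of its prior.

Our positive results use randomized response and the Laplace mechanism. Neither needs to know the network beyond one parameter.

## 2 Related Work

DP [5] bounds the effect of changing one record. Pufferfish privacy [12] instead bounds what an adversary with a given prior can infer. The Wasserstein mechanism [19] achieves it for general priors, and recent work improves its calibration [21] and studies composition [2]. These methods take distances between conditional distributions as input, and do not say how large the distances are for a contagion.

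Ghosh and Kleinberg [7] bound the inferential loss of DP mechanisms when the prior is positively affiliated or satisfies a Dobrushin-type condition. LT priors need not have either property. Two parents can be negatively correlated given that their child is active, and a node's status can be forced by its neighbors. Our notion of decision loss follows the causal reading of DP in [20]. Work that treats the contact network itself as the secret, such as [10], addresses a different problem.

The closest works are [15], which gives a heuristic attack under LT, and [16], whose attack theorems concern IC on random graphs. Upper bounds on the variance of a cascade appear in [17]. Theorem 1 needs a lower bound that holds on every network.

Several of our tools have earlier sources. The proof of Theorem 1 borrows the least-rank idea of min-wise sketches [3, 4]. The covariance step in Lemma 3 is a Harris inequality along an exploration, in the spirit of [8] and [6]. Lemma 4 adapts the tree-graph method of Aizenman and Newman [1].

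## 3 Preliminaries

### 3.1 Data Model

There is a set $V$ of $n$ individuals. Each has a sensitive status $x_v\in\{0,1\}$, and we write $X=\sum_v x_v$. Node $v$ is a *seed* with probability $\rho_v\in[0,1]$, independently of everything else. We call $(\rho_v)$ a *seeding*. Fixed seed sets are a special case. The adversary knows the network and the seeding.

### 3.2 Contagion Model

In a *triggering model* [11], each node $v$ independently draws a set $T_v\subseteq V\setminus\{v\}$. The *triggering graph* $H$ has an edge $u\to v$ whenever $u\in T_v$. A node is active if some seed reaches it. In IC, the elements of $T_v$ are chosen independently.

In LT there are weights $w_{uv}\ge0$ with $w_{vv}=0$ and $\sum_u w_{uv}\le1$. Node $v$ activates when the weight of its active in-neighbors reaches a uniformly random threshold. By [11], the final statuses have the same law as in the following triggering model: $v$ picks the single *parent* $u$ with probability $w_{uv}$, and otherwise picks none.

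Under LT, the *parent path* $P(v)$ lists $v$, its parent, and so on, until the list ends or would repeat a node. Let $C(v)$ be the component of $v$ in $H$, ignoring directions. Two nodes share a component exactly when their parent paths meet. Define

$$\chi=\frac1{n^2}\sum_v \mathbb E|C(v)|.$$

A sequence of networks has *no giant component* if $\chi\to0$. Equivalently, the largest component has size $o(n)$ in probability.

Edges entering a seed have no effect on the statuses. Let $H^*$ be $H$ with these edges deleted. Let $\xi_v$ record whether $v$ is a seed and which edges of $H^*$ enter $v$. The variables $\xi_v$ are independent. A *refuser* is a non-seed with no entering edge.

Let $R(B)$ be the set of nodes reachable in $H^*$ from $B$, including $B$. Let $K(v)=\{u:v\in R(u)\}$ be the set of ancestors of $v$. The *influence* and the *exposure* of $v$ are

$$\sigma(v)=\mathbb E|R(v)|,\qquad \kappa(v)=\mathbb E\sum_{u\in K(v)}\sigma(u).$$

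With no seeds, $\sigma(v)$ is the usual expected size of a cascade started at $v$. Seeds can only reduce it. Exchanging sums gives $\sum_v\kappa(v)=\sum_u\sigma(u)^2$.

We use two facts about every triggering model.

- **(F1)** For a fixed set $B$, neither $R(B)$ nor the statuses outside $R(B)$ depend on $\xi_B=(\xi_u)_{u\in B}$.
- **(F2)** The *history* $Y_v=(K(v),\xi_{K(v)})$ determines all statuses in $K(v)$. The event $Y_v=(K,a)$ depends only on $\xi_K$, so conditioning on it leaves the law of the other variables unchanged.

Together they give

$$\mathbb E|R(K(v))|=\sum_K\Pr[K(v)=K]\,\mathbb E|R(K)|\le\min\{\kappa(v),\ \mathbb E|C(v)|\}.\tag{1}$$

### 3.3 Privacy and Utility

A mechanism $\mathcal M$ is a randomized function of $x$. It is $\varepsilon$-DP if changing one status changes the probability of any event by a factor of at most $e^\varepsilon$. The Laplace mechanism outputs $X+\mathrm{Lap}(1/\varepsilon)$. Randomized response publishes every status, flipped independently with probability $1/(1+e^\varepsilon)$.

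The adversary's gain about $v$ is the random variable

$$\Delta_v=\Pr[x_v=1\mid\mathcal M(x)]-\Pr[x_v=1].$$

**Definition 1 (Risk).** For a mechanism together with an estimate $\hat X$ computed from its output, let

$$\mathrm{leak}=\frac1n\sum_v\mathbb E\Delta_v^2,\qquad \mathrm{err}=\frac{\mathbb E(\hat X-X)^2}{n^2}.$$

The *risk* of a network is the infimum over mechanisms of the supremum over seedings of $\mathrm{leak}+\mathrm{err}$.

Sublinear asymptotic error in the sense of [16] implies $\mathrm{err}\to0$. If $\mathrm{leak}$ stays bounded away from zero, then a constant fraction of the nodes each have a constant chance of a constant change in the adversary's belief.

**Definition 2 (Decision Loss).** The decision loss of $v$ is

$$\ell_v(\varepsilon)=\sup\ \log\frac{\Pr[\mathcal M\in O\mid \xi_v=a]}{\Pr[\mathcal M\in O\mid \xi_v=a']}.$$

The supremum is over $\varepsilon$-DP mechanisms, events $O$ of positive probability, and values $a,a'$. Conditioning means fixing $\xi_v$, which makes sense even for values of probability zero.

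Thus $\ell_v$ is the Pufferfish parameter for secrets such as "$v$ adopted on her own" and "$v$ refused", after her choice has propagated to others.

## 4 Giant Components and the Privacy of Linear Threshold Cascades

In this section we determine when an accurate count is compatible with privacy under LT. We first treat general networks and then two special classes.

### 4.1 General Networks

**Theorem 1.** *Every LT network satisfies*

$$\frac{\chi^4}{216}\le \mathrm{risk}\le\sqrt\chi .$$

*The upper bound is achieved by randomized response. The lower bound holds for all mechanisms under a single seeding, in which at most one $\rho_v$ lies strictly between $0$ and $1$. In particular, the risk tends to zero if and only if there is no giant component.*

The lower bound depends on the structure of LT. Under directed IC, a path whose edges alternate in direction and always transmit has $\chi=1$, yet each status depends on at most three nodes.

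The difficulty is that a giant component need not contain any node of large influence, and its root may lie in a different place in every realization. We have to find seeds that control it without seeing it. We take them along a parent path in an *independent copy* of the triggering graph.

**Lemma 1.** *There is a fixed list $z_1,\dots,z_N$ of distinct nodes with the following property. Let $J(u)=\min\{j:z_j\in P(u)\}$, with $\min\emptyset=\infty$. For independent uniform nodes $u,v$,*

$$\Pr[J(u)=J(v)<\infty]\ge\chi^2/3 .$$

*Proof.* Let $z$ be a third uniform node, and let the list be the parent path of $z$ in an independent copy of $H$. Then $J(u)=J(v)<\infty$ exactly when the list enters $P(u)\cup P(v)$ and first does so at a node of $P(u)\cap P(v)$.

Given the paths $P(u)$ and $P(v)$, the parents in $H$ of all other nodes have their original law. Up to its first entrance into $P(u)\cup P(v)$, the list therefore has the same conditional law as the path $P(z)$ in $H$ itself. So the probability of interest equals that of the event

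$$\mathcal E(u,v;z):\quad P(z)\text{ first enters }P(u)\cup P(v)\text{ at a node of }P(u)\cap P(v).$$

We claim that any three nodes of one component can be named $u,v,z$ so that $\mathcal E(u,v;z)$ holds. Name them so that $|P(u)\cap P(v)|$ is largest. Suppose that $P(z)$ first enters the union at a node $y\in P(u)\setminus P(v)$. The set $P(u)\cap P(v)$ is closed under taking parents, so it is a final segment of $P(u)$, and $y$ precedes it. Then $P(z)\cap P(u)$ contains $y$ and this whole segment, which contradicts maximality. The case $y\in P(v)\setminus P(u)$ is the same.

By symmetry and Jensen's inequality,

$$\Pr[\mathcal E(u,v;z)]\ge\tfrac13\Pr[v,z\in C(u)]=\tfrac13\,\mathbb E\big[(|C(u)|/n)^2\big]\ge\chi^2/3 .$$

Some realization of the list does at least as well as the average. ∎

**Lemma 2.** *For every seeding and every mechanism, $\mathrm{leak}+\mathrm{err}\ge\mathrm{Var}(X)/n^2$.*

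*Proof.* We have $\mathbb E[X\mid\mathcal M]-\mathbb EX=\sum_v\Delta_v$. The law of total variance gives

$$\mathrm{Var}(X)\le \mathbb E\Big(\sum_v\Delta_v\Big)^2+\mathbb E(\hat X-X)^2.\tag{2}$$

Now apply Cauchy–Schwarz to the first term. ∎

*Proof of Theorem 1.* **Lower bound.** Take the list from Lemma 1. Let $\theta=\chi^2/3$ and $D_j=|\{u:J(u)=j\}|/n$. Then $\sum_j\mathbb ED_j^2\ge\theta$.

Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. For $t\in[0,N]$, let the seeds be the nodes $z_j$ with $j-1+U_j\le t$. For each fixed $t$ this is a seeding of the stated form. The seeds always form an initial segment of the list, so the active fraction is

$$F_t=\sum_jD_j\,\mathbf 1[j-1+U_j\le t].$$

Its mean is continuous and nondecreasing in $t$, starts at $0$, and is at most $1$.

Put $k=\lceil2/\theta\rceil\le3/\theta$. Choose $0=t_0\le\dots\le t_k=N$ so that each increment $I_i=F_{t_i}-F_{t_{i-1}}$ has mean at most $1/k$. Each $D_j\ge0$ contributes to exactly one increment, so $\sum_iI_i^2\ge\sum_jD_j^2$. Writing $W=\max_i\mathrm{Var}(F_{t_i})$, we obtain

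$$\theta\le\sum_i\big[(\mathbb EI_i)^2+\mathrm{Var}(I_i)\big]\le\frac1k+4kW .$$

Hence $W\ge\theta/(8k)\ge\theta^2/24=\chi^4/216$. Apply Lemma 2 to the seeding that attains $W$.

**Upper bound.** Use randomized response with parameter $\varepsilon$, under any seeding. The usual unbiased estimate has mean squared error $n/(4\sinh^2(\varepsilon/2))\le n/\varepsilon^2$.

If two inputs differ in $d$ places, the Kullback–Leibler divergence between their output laws is $d\,\varepsilon\tanh(\varepsilon/2)\le d\varepsilon^2/2$. By (F2), we can couple the law of $x$ given $Y_v=(K,a)$ with its unconditional law by redrawing only $\xi_K$. By (F1), the two vectors differ only on $R(K)$. Joint convexity of the divergence and (1) now bound the mutual information:

$$I(x_v;\mathcal M)\le I(Y_v;\mathcal M)\le\frac{\varepsilon^2}2\,\mathbb E|C(v)| .$$

Pinsker's inequality gives $2\,\mathbb E\Delta_v^2\le I(x_v;\mathcal M)$. Therefore

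$$\mathrm{leak}+\mathrm{err}\le\frac{\varepsilon^2n\chi}4+\frac1{\varepsilon^2n}.$$

The right side equals $\sqrt\chi$ when $\varepsilon^2n=2/\sqrt\chi$. ∎

### 4.2 Symmetric Networks

The seeding in Theorem 1 is tailored to the network. For symmetric weights, uniform seeding is enough, and the giant component can be detected from the average influence. Let

$$\bar\sigma=\frac1n\sum_v\mathbb E|P(v)| .$$

By double counting, this is the expected size of a cascade started from one uniformly random node.

**Theorem 2.** *Suppose that $w_{uv}=w_{vu}$ for all $u,v$. Then*

$$\frac{\bar\sigma^2}{4n}\le\chi\le\frac{4\bar\sigma}{\sqrt n}.$$

*Moreover, for every $c>0$ there is $c'>0$ such that the following holds for all large $n$. If $\bar\sigma\ge c\sqrt n$ and every $\rho_v$ equals $n^{-1/2}$, then $\mathrm{Var}(X)\ge c'n^2$. Consequently every mechanism has $\mathrm{leak}+\mathrm{err}\ge c'$.*

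The proof is in Appendix A.

As an example, take the complete graph with weights $1/(n-1)$. For $a\le\sqrt n$ we have $\Pr[|P(v)|>a]\ge1-\frac{a(a-1)}{2(n-1)}\ge\frac12$, so $\bar\sigma\ge\sqrt n/2$. With $\rho_v=n^{-1/2}$, a geometric series gives $\sigma(v)\le\sqrt n$ and $\mathbb E|K(v)|\le\sqrt n$. Privacy is therefore impossible here, even though each node influences a vanishing fraction of the population and the number of seeds tends to infinity.

### 4.3 Notes on Erdős–Rényi and Chung–Lu Graphs

On an undirected graph with degrees $d_v$, the standard LT weights are $w_{uv}=1/d_v$ for each neighbor $u$ of $v$. It is known that then $\sigma(u)\le d_u+1$ [13, 18].

Here is the short argument. With no seeds, $\sigma(u)-1$ is the sum of $\prod_{i=1}^k d_{v_i}^{-1}$ over simple paths $u=v_0,\dots,v_k$ with $k\ge1$. Each term is $d_u$ times the probability that a random walk from $u$ follows the path and then steps back to $v_{k-1}$. These events are disjoint.

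Applying (1) with no seeds, where $R(K(v))=C(v)$, gives

$$\chi\le\frac1{n^2}\sum_u(d_u+1)^2 .$$

The right side tends to zero in expectation for Erdős–Rényi graphs of mean degree $o(\sqrt n)$. It also does so for the Chung–Lu graphs of [16], with weights $d(n/i)^{1/b}$, for all fixed $d$ and $b>1$. Indeed, the squares of these weights sum to $O(n^{1+1/b})$. By Theorem 1, the risk tends to zero in probability in both families.

## 5 Influence and the Privacy Budget

Section 4 measured leakage on average. We now seek guarantees for every node and every output of an arbitrary DP mechanism. For $\sigma>1$, define

$$\varepsilon^*(\sigma)=\log\frac\sigma{\sigma-1}-\frac1\sigma=\frac1{2\sigma^2}+\frac1{3\sigma^3}+\cdots.$$

**Theorem 3.** *Let $\sigma>1$.*

1. *Suppose that $\varepsilon\le\varepsilon^*(\sigma)$. In every triggering model with all influences at most $\sigma$, every node satisfies $\ell_v(\varepsilon)\le2\varepsilon\sigma(v)$. Moreover, every $\varepsilon$-DP mechanism satisfies $|\Delta_v|\le2\varepsilon\kappa(v)$ almost surely.*
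2. *If the model in part 1 is LT, then also $\ell_v(\varepsilon)\ge\varepsilon\sigma(v)/e$ for every node.*
3. *Suppose that $\varepsilon>\varepsilon^*(\sigma)$, and let $\gamma>0$. There is an LT network with all influences at most $\sigma$ that has a node $v$ with $\sigma(v)=\kappa(v)\le1+\gamma$ and $\ell_v(\varepsilon)\ge1/\gamma$. Some outputs of the Laplace mechanism raise the probability that $v$ is active from $1/2$ to at least $1-\gamma$.*

Parts 1 and 2 give a precise form to the observation of [15] that influence and vulnerability go together. The risk to a node's decision is set by her own influence. The risk to her status is bounded by the total influence of her ancestors, and on average over nodes by $2\varepsilon$ times the mean squared influence. The outputs in part 3 are rare, but pure DP and Pufferfish guarantees must cover them.

Changing $\xi_v$ alters at most $|R(v)|$ records, so it is tempting to apply group privacy and average over $R(v)$. That step is not valid, because $R(v)$ is correlated with the data. A rare output may itself be strong evidence that $R(v)$ is huge. The next lemma, which is the key step, shows that the averaged bound holds nevertheless. Write

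$$\psi_B=\log\mathbb E\,e^{\varepsilon|R(B)|}.$$

**Lemma 3.** *In every triggering model, for every $\varepsilon$-DP mechanism, event $O$, set $B\subseteq V$ and values $a,a'$,*

$$\Pr[\mathcal M\in O\mid\xi_B=a]\le e^{\psi_B}\Pr[\mathcal M\in O\mid\xi_B=a'].$$

*In particular $\ell_v(\varepsilon)\le\psi_v$. Equality holds if no other node can be a seed.*

*Proof.* Let $L(x)=\Pr[\mathcal M(x)\in O]$. For $D\subseteq V$, let $L_D(x)$ be the minimum of $L$ over all vectors that agree with $x$ outside $D$. Define

$$\Lambda=L_{R(B)}(x),\qquad G=e^{\varepsilon|R(B)|}.$$

By (F1), neither depends on $\xi_B$. For every value of $\xi_B$, DP gives $\Lambda\le L(x)\le G\Lambda$. It therefore suffices to prove that

$$\mathbb E[G\Lambda]\le\mathbb EG\cdot\mathbb E\Lambda.\tag{3}$$

Explore $R(B)$ as follows. Start with $D=B$. At each step take the first unqueried pair $(u,y)$ with $u\in D$ and $y\notin D$, and ask whether $u\to y$ is an edge of $H^*$. If it is, add $y$ to $D$. When no pair remains, $D=R(B)$. Each answer constrains a single variable, so the variables stay independent given the answers.

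Consider a step that queries $(u,y)$. Fix all variables except $\xi_y$, consistently with the earlier answers. By (F1), the set $D^+=R(D\cup\{y\})$ and the number $L_{D^+}(x)$ do not depend on $\xi_y$. For every value of $\xi_y$ we have $R(B)=R(D)\subseteq D^+$, and hence

$$G\le e^{\varepsilon|D^+|},\qquad\Lambda\ge L_{D^+}(x).$$

If the answer is yes, then $R(B)=D^+$ and both inequalities are equalities.

Now average over the fixed variables, which are conditionally independent of the answer. Compared with a no, a yes gives $G$ a conditional mean at least as large, and gives $\Lambda$ a conditional mean at most as large. So the increments of the Doob martingales of $G$ and $\Lambda$ have a nonpositive product at every step. The exploration determines $G$, so $\mathrm{Cov}(G,\Lambda)$ is the sum of the expectations of these products. This proves (3).

For the equality, take the Laplace mechanism and $O=[n,\infty)$. Then $L(x)$ is proportional to $e^{\varepsilon X}$. With no other seeds, $X=|R(v)|$ if $v$ is a seed and $X=0$ if $v$ refuses. The ratio is exactly $e^{\psi_v}$. ∎

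The following moment bound is proved in Appendix B.

**Lemma 4.** *If all influences are at most $\sigma$ and $\varepsilon\le\varepsilon^*(\sigma)$, then $\psi_v\le\min\{2\varepsilon\sigma(v),\ 1/(\sigma-1)\}$ for every $v$.*

To *pin* a node is to fix it as a seed or as a refuser. Pinning only deletes edges of $H^*$, so it does not increase any $\psi_u$. We may apply Lemma 3 to a set $K$ all at once, or to its nodes one at a time. In either case we average over $a'$. For any pinning of $K$, this gives

$$\Pr[\mathcal M\in O\mid K\text{ pinned}]\ge e^{-\Psi(K)}\Pr[\mathcal M\in O],\qquad\Psi(K)=\min\Big\{\psi_K,\sum_{u\in K}\psi_u\Big\}.\tag{4}$$

*Proof of Theorem 3.* **Part 1.** The bound on $\ell_v$ follows from Lemmas 3 and 4.

By (F2), the law of $x$ given $Y_v=(K,a)$ is the law obtained by pinning each node of $K$ to its status. Bayes' rule and (4) give

$$\Pr[Y_v=(K,a)\mid\mathcal M\in O]\ge e^{-\Psi(K)}\Pr[Y_v=(K,a)].$$

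So the total variation distance between the prior and the posterior of $Y_v$ is at most $\mathbb E[1-e^{-\Psi(K(v))}]$. Since $Y_v$ determines $x_v$ and $O$ is arbitrary,

$$|\Delta_v|\le\mathbb E\,\Psi(K(v))\quad\text{almost surely.}\tag{5}$$

By Lemma 4, the right side is at most $2\varepsilon\kappa(v)$.

**Part 2.** Use the Laplace mechanism and $O=[n,\infty)$. Let $\Pr'$ be the law with $v$ pinned as a refuser, conditioned on $\mathcal M\in O$. Under LT every node of $R(v)$ copies the status of $v$. Turning $v$ into a seed therefore increases $X$ by exactly $|R(v)|$, and

$$\ell_v(\varepsilon)\ge\log\mathbb E'e^{\varepsilon|R(v)|}\ge\varepsilon\,\mathbb E'|R(v)|.$$

Under LT, $|R(v)|$ is the number of simple paths of $H^*$ that start at $v$ (compare [9]). For a simple path $\pi$ from $v$, let $|\pi|$ be its number of edges and $p(\pi)$ the probability that it is present. Then

$$\sum_\pi p(\pi)=\sigma(v),\qquad\sum_\pi|\pi|\,p(\pi)\le\sigma(v)(\sigma-1).$$

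For the second bound, cut $\pi$ just before one of its edges. This leaves a path from $v$ and a path with at least one edge, and their probabilities multiply.

Given that $\pi$ is present and $v$ refuses, the statuses have the same law as if all nodes of $\pi$ were refusers. Hence (4) and Lemma 4 give $\Pr'[\pi\text{ is present}]\ge p(\pi)e^{-|\pi|/(\sigma-1)}$. Summing over $\pi$ and applying Jensen's inequality yields $\mathbb E'|R(v)|\ge\sigma(v)/e$.

**Part 3.** Let $m=1-1/\sigma$, and assume without loss of generality that $\gamma\le\sigma-1$. Take an $N$-ary tree of depth $d$ with no seeds. Direct its edges away from the root $r$ and give each weight $m/N$. Every influence is at most $\sum_{k\ge0}m^k=\sigma$.

We have $\psi_r=t_d$, where $t_0=\varepsilon$ and

$$t_{i+1}=\varepsilon+N\log\Big(1+\frac mN(e^{t_i}-1)\Big).$$

As $N\to\infty$, this recursion converges to $t\mapsto\varepsilon+m(e^t-1)$. The minimum over $t$ of $\varepsilon+m(e^t-1)-t$ is $\varepsilon-\varepsilon^*(\sigma)>0$. Choosing first $d$ and then $N$ large, we can make $\psi_r$ arbitrarily large.

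Add a node $v$ with $\rho_v=1/2$ and an edge $v\to r$ of weight $\gamma/\sigma$. Then $\kappa(v)=\sigma(v)\le1+\gamma$. As in Lemma 3, every Laplace output above $n$ has likelihood ratio $e^{\psi_v}\ge(\gamma/\sigma)e^{\psi_r}$ between $x_v=1$ and $x_v=0$. This ratio is as large as we wish. ∎

In this tree every node has at most one in-neighbor, so it is also an IC network. The threshold is therefore exact for directed IC as well.

Inequality (5) holds for every $\varepsilon$, and it extends the positive half of Theorem 1 to worst-case outputs. By convexity, $\psi_K\le(e^{\varepsilon n}-1)\,\mathbb E|R(K)|/n$. With (1), this gives

$$\frac1n\sum_v\|\Delta_v\|_\infty\le(e^{\varepsilon n}-1)\chi .$$

If $\chi\to0$, take $\varepsilon n=\frac12\log(1/\chi)$. The Laplace mechanism then has error $o(n)$, while the left side is at most $\sqrt\chi$.

### 5.1 The Laplace Mechanism's Utility

As a case study, we determine the noise needed to protect every node's status. Call a model *$\sigma$-bounded* if $\sigma(v)\le\sigma$ and $\mathbb E|K(v)|\le\sigma$ for all $v$. Every symmetric LT network with all $\rho_v\ge1/\sigma$ is $\sigma$-bounded.

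**Theorem 4.** *Let $0<\eta\le1$. In every $\sigma$-bounded triggering model, the Laplace mechanism with $\varepsilon=\eta/(2\sigma^2)$ guarantees $|\Delta_v|\le\eta$ for all $v$. Its root mean squared error is $2\sqrt2\,\sigma^2/\eta$.*

*Conversely, for all sufficiently large $\sigma$ and sufficiently small $\eta$, there is a $\sigma$-bounded symmetric LT network on which every mechanism with this guarantee has root mean squared error $\Omega(\sigma^2/\eta)$. The mechanism may know the network and need not be DP.*

*Proof.* We have $\kappa(v)\le\sigma^2$ and $\varepsilon\le\varepsilon^*(\sigma)$, so the first claim follows from Theorem 3.

For the converse, let $N=\lfloor\sigma^2\rfloor$. Take $k$ disjoint copies of the $N$-node example in Section 4.2, with seeding probability $N^{-1/2}$. This network is $\sigma$-bounded. By Theorem 2, $\mathrm{Var}(X)\ge c'kN^2$ for an absolute constant $c'$. The guarantee implies $|\sum_v\Delta_v|\le\eta kN$, so (2) gives

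$$\mathbb E(\hat X-X)^2\ge c'kN^2-\eta^2k^2N^2 .$$

With $k=\lfloor c'/(2\eta^2)\rfloor$, the right side is $\Omega(\sigma^4/\eta^2)$. ∎

## 6 Conclusion and Future Work

Under the Linear Threshold model, a giant component is exactly what prevents an accurate and private count. When influence is bounded, ordinary DP protects individuals up to an exact critical budget, and below that budget each person's decision loss is proportional to her influence.

The exponents $4$ and $1/2$ in Theorem 1 do not match, and we do not know the best ones. Our positive results assume independent seeds, so they do not cover a seed set of fixed size drawn at random. It is also open whether Lemma 3 extends to submodular threshold models that have no triggering representation.

## A Proof of Theorem 2

Let $Z=|P(v)|$ for a uniform node $v$, so that $\mathbb EZ=\bar\sigma$. Let $S(a)=\Pr[Z>a]$. The weight of a path is the product of its edge weights. Thus $nS(a)$ is the total weight of ordered simple paths with $a$ edges.

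**Component sizes.** A *meeting* of an ordered pair $(u,v)$ is a node $z$ on both parent paths such that the segments from $u$ to $z$ and from $v$ to $z$ share only $z$. Nodes in different components have no meeting. Nodes in the same component have exactly one, unless their paths enter a cycle at different points. In that case the two entry points are their only meetings.

The two segments of a meeting join into a simple path. By symmetry, the weight of this path is the probability that both segments are present. So the expected number of meetings with segment lengths $a,a'$, over all pairs, is $nS(a+a')$. Summing over $a$ and $a'$ gives $n\,\mathbb E[Z(Z+1)/2]\le2n^2\chi$. Hence

$$\bar\sigma^2\le\mathbb EZ^2\le4n\chi\le4n.\tag{6}$$

For the upper bound on $\chi$, set aside the pairs in which some parent path has more than $h$ nodes. This gives

$$\chi\le2S(h)+\frac1n\sum_{a,a'<h}S(a+a')\le\frac{2\bar\sigma}h+\frac{h\bar\sigma}n .$$

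Taking $h=\lceil\sqrt n\rceil$ yields $\chi\le4\bar\sigma/\sqrt n$.

**Long common segments.** Suppose that $\bar\sigma\ge c\sqrt n$. By (6) and the Paley–Zygmund inequality, $\Pr[Z>\bar\sigma/2]\ge p$, where $p=c^2/16$. Now put $h=\lfloor c\sqrt n/4\rfloor$ and $b=\lfloor ph/4\rfloor$. Then $S(2h)\ge p$.

Fix $0\le a,a'<h$. From a uniform node $z$, run three independent walks for $a$, $a'$ and $b$ steps. Each moves from $y$ to $y'$ with probability $w_{yy'}$, and dies with the remaining probability. For $I\subseteq\{1,2,3\}$, let $A_I$ be the event that the walks in $I$ survive, are simple, and share only their starting point.

By symmetry of the weights, $\Pr[A_{12}]=S(a+a')$, $\Pr[A_{13}]=S(a+b)$ and $\Pr[A_{23}]=S(a'+b)$. Also $A_{123}=A_{12}\cap A_{13}\cap A_{23}$ and $A_{ij}\subseteq A_i\cap A_j$. Therefore

$$\Pr[A_{123}]\ge S(a+a')-[S(a)-S(a+b)]-[S(a')-S(a'+b)].$$

By telescoping, $\sum_{a<h}[S(a)-S(a+b)]\le b$. So the sum of $\Pr[A_{123}]$ over $a,a'<h$ is at least $h^2p-2hb\ge h^2p/2$.

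On $A_{123}$ the walks form a tree with three legs. Its weight is the probability that, in $H$, parents lead along the first two legs to $z$ and then from $z$ along the third. When this happens, $z$ is a meeting of the far ends $u,v$ of the first two legs, and $|P(u)\cap P(v)|>b$. The expected number of such trees in $H$ is at least $nh^2p/2$, and each pair $(u,v)$ accounts for at most two. Hence, for uniform $u,v$ and large $n$,

$$\Pr\big[|P(u)\cap P(v)|>b\big]\ge\frac{h^2p}{4n}\ge c_1,$$

where $c_1>0$ depends only on $c$.

By (6), $\Pr[Z>M\sqrt n]\le4/M^2$. Take $M=4/\sqrt{c_1}$. With probability at least $c_1/2$, the two paths then share more than $b$ nodes and each has at most $M\sqrt n$ nodes.

**Variance.** Let $\rho=n^{-1/2}$. A node is inactive exactly when its parent path contains no seed, so

$$\mathrm{Cov}(x_u,x_v\mid H)=(1-\rho)^{|P(u)\cup P(v)|}\big(1-(1-\rho)^{|P(u)\cap P(v)|}\big)\ge0 .$$

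It follows that

$$\mathrm{Var}(X)\ge\mathbb E\,\mathrm{Var}(X\mid H)\ge\frac{c_1n^2}2(1-\rho)^{2M\sqrt n}\big(1-(1-\rho)^b\big)\ge c'n^2 .$$

Lemma 2 completes the proof. ∎

## B Proof of Lemma 4

Let $m=1-1/\sigma$ and $t^*=\log(1/m)\le1/(\sigma-1)$. The function $g(t)=t-m(e^t-1)$ is concave, and it increases from $g(0)=0$ to $g(t^*)=\varepsilon^*(\sigma)$. Let $t\in[0,t^*]$ solve $g(t)=\varepsilon$. Comparing coefficients,

$$t^*=\sum_{k\ge1}\frac{\sigma^{-k}}k\le\sum_{k\ge1}\frac{2\sigma^{-k}}{k+1}=2\sigma\varepsilon^*(\sigma).$$

Concavity then gives $t\le2\sigma\varepsilon$. Put $s=t-\varepsilon$ and $\beta=(e^t-1)/\sigma$. These satisfy

$$s=(\sigma-1)\beta,\qquad\beta=e^{\varepsilon+s}-1-s.\tag{7}$$

We will show that

$$\psi_v\le\varepsilon+(\sigma(v)-1)\beta.\tag{8}$$

The right side is affine in $\sigma(v)\in[1,\sigma]$. It equals $\varepsilon$ at $\sigma(v)=1$ and $t$ at $\sigma(v)=\sigma$. So it is at most $2\varepsilon\sigma(v)$ and at most $t^*$, and the lemma follows.

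A *skeleton* is a rooted tree on distinct nodes, some of them marked, in which every node other than the root is marked or has at least two children. Its weight is the product of a factor $e^\varepsilon-1$ for each mark and a factor $\Pr[b\in R(a)]$ for each edge from $a$ to a child $b$.

We start from the expansion

$$e^{\varepsilon|R(v)|}=\sum_{B\subseteq R(v)}(e^\varepsilon-1)^{|B|}.$$

Choose a spanning tree of $R(v)$ in $H^*$, directed away from $v$. For each $B$, take the union of the tree paths from $v$ to $B$. Mark $B$, and suppress every unmarked node other than $v$ that has exactly one child. The result is a skeleton rooted at $v$.

Each skeleton edge $(a,b)$ corresponds to a path of $H^*$. The event $b\in R(a)$ is certified by the variables of the nodes on this path other than $a$. These sets of variables are disjoint for different skeleton edges.

The van den Berg–Kesten–Reimer inequality [14] states that, in a finite product probability space, the probability that given events all hold with disjoint certifying sets of coordinates is at most the product of their probabilities. Hence $\mathbb Ee^{\varepsilon|R(v)|}$ is at most the total weight of skeletons rooted at $v$.

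Call a skeleton *proper* if its root is also marked or has at least two children. We claim that the proper skeletons with a given root $a$ and height less than $d$ have total weight at most $\beta$. This is trivial for $d=0$. Assume it for $d$, and consider skeletons of height less than $d+1$.

A branch at $a$ consists of an edge to a child and a proper skeleton below that child. The possible branches have total weight at most

$$s_a=\beta\sum_{b\ne a}\Pr[b\in R(a)]=(\sigma(a)-1)\beta\le s.$$

Unordered sets of $k$ branches have total weight at most $s_a^k/k!$. The root is either marked, with any number of branches, or unmarked, with at least two. By (7), the total weight is at most

$$(e^\varepsilon-1)e^{s}+(e^s-1-s)=\beta .$$

This proves the claim. At the root $v$ there is no restriction on the mark or on the number of branches. The total weight of skeletons rooted at $v$ is therefore at most $e^{\varepsilon}e^{s_v}$, which is (8). ∎
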